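# The Price of the Order-Up-to-Level Policy in an Inventory Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much transportation cost can be saved by replacing the order-up-to-level (OU) policy with the maximum-level (ML) policy in single-vehicle inventory routing. We keep the structure of the standard benchmark instances but free their numerical ranges. Demands are constant, storage capacities are multiples of the demands, each customer starts one period of demand below capacity, and distances satisfy the triangle inequality. Let $H$ be the horizon, and let the total demand per period be a fraction $1-\varepsilon$ of the vehicle capacity. For $0<\varepsilon\le 1/2$, the worst-case ratio of the optimal OU and ML transportation costs is
$$\Theta\Big(\min\{H,1/\varepsilon\}+\frac{\ln H}{\ln(2+\varepsilon\ln H)}\Big).$$
For each fixed $\varepsilon\in(0,1)$, it is $(1+o(1))\ln H/\ln\ln H$. The second term disappears if no starting inventory covers more than half the horizon. The upper bounds come from a procedure that converts any ML solution into an OU solution for the same vehicle.

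*Key words:* inventory routing problem; worst-case analysis; order-up-to-level policy; maximum-level policy

## 1. Introduction

An inventory routing problem (IRP) combines the design of delivery routes with a rule for the quantities delivered. Under the order-up-to-level (OU) policy, each visit fills the customer's storage (see Bertazzi et al. 2002). Under the maximum-level (ML) policy, any quantity that fits is allowed (see Archetti et al. 2007). The heuristic HAIR of Archetti et al. (2012) handles both, with average errors of 0.08% and 0.05% on the benchmark instances. A better search can thus gain almost nothing on these instances. A change of policy gains much more: on instance abs5n25, their Tables 5 and 1 report optimal costs of 3,695.94 for OU and 2,954.96 for ML. We ask how far this improvement can go on instances with the structure that they use.

The closest earlier work is that of Archetti et al. (2011), who compare the two policies in the worst case for a production-distribution system with time-varying demands and with production and holding costs. We do not claim as new the mere fact that OU can be much more expensive than ML. Worst-case analyses also exist for fixed partition policies (Chan et al. 1998), direct shipping (Bertazzi 2008), and unsplit deliveries (Dinh et al. 2023). Bosman et al. (2017) study constant demands without vehicle capacity, where filling the storage is never a disadvantage. We know of no earlier tight comparison of OU and ML in terms of the capacity and the horizon.

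We give such a comparison for the transportation cost, under the assumptions of §2. The loss has two sources. The first is a shortage of spare capacity. If a fraction $\varepsilon$ of the vehicle is spare, this costs a factor of order $1/\varepsilon$, whatever the number and positions of the customers. The second is the presence of customers whose starting inventory lasts almost to the end of the horizon $H$. For fixed $\varepsilon$, this costs a factor asymptotic to $\ln H/\ln\ln H$. We construct instances for both effects and prove that no instance of the class is worse in order of magnitude.

The upper bound uses several known ideas: rounding to powers of two (Roundy 1985, Bosman et al. 2017), greedy placement of tasks with harmonic periods (see Eisenbrand et al. 2010), cutting a route into pieces of bounded load (Haimovich and Rinnooy Kan 1985), and giving priority to short periods (Liu and Layland 1973). The difficulty specific to OU is that delaying a visit enlarges it. Moreover, routing each power of two separately would lose a factor of order $\ln H$, which exceeds the ratio we are after.

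In §2 we define the class of instances. In §3 we convert ML solutions into OU solutions. In §4 we construct the worst-case instances and derive the tight ratios, and §5 concludes.

## 2. Problem Description

A supplier serves a set $\mathcal M$ of $n$ customers in the periods $\mathcal T=\{1,\dots,H\}$. One vehicle of capacity $C$ makes at most one route per period. Travel costs are symmetric and nonnegative and satisfy the triangle inequality. We make the following assumptions.

- Customer $i$ consumes $r_i>0$ in every period and has storage capacity $U_i=g_ir_i$, where $g_i\ge2$ is an integer. Its starting inventory is $U_i-r_i$.
- The supplier starts with $\sum_iU_i$ units and produces $R=\sum_ir_i$ units per period.
- $R=(1-\varepsilon)C$, where $0<\varepsilon<1$.

Apart from the rounding of distances, the benchmark instances of Archetti et al. (2012) have this form, with $\varepsilon=1/3$ and $g_i\in\{2,3\}$. We scale quantities so that $C=1$. All intervals below are sets of integers.

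Let $x_{it}\ge0$ be the quantity delivered to $i$ in period $t$, and let $X_i(t)=\sum_{t'\le t}x_{it'}$. The inventory evolves as $I_{i,t+1}=I_{it}+x_{it}-r_i$ from $I_{i1}=U_i-r_i$, subject to $I_{i,t+1}\ge0$ and $I_{it}+x_{it}\le U_i$. Hence an ML solution is feasible if and only if
$$r_i(t+1-g_i)\le X_i(t)\le r_it\quad\text{and}\quad\sum_jx_{jt}\le1,\qquad i\in\mathcal M,\ t\in\mathcal T.\tag{1}$$
The supplier never runs out, because $\sum_iX_i(t)\le Rt$. Subtracting the bounds in (1) gives, for every interval $E\subseteq\mathcal T$,
$$\sum_{t\in E}x_{it}\ge r_i(|E|+1-g_i).\tag{2}$$
Set $a_i=H+1-g_i$. Customer $i$ must receive at least $r_ia_i$ units in total. We call it *active* if $a_i\ge1$. The other customers need no visit.

The OU policy requires $X_i(t)=r_it$ whenever $i$ is visited in period $t$. This has two consequences.

- A visit in period $t$ delivers $r_i(t-t')$, where $t'$ is the period of the previous visit, or 0 if there is none.
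- Customer $i$ has no stockout if and only if every interval of $g_i$ periods in $\mathcal T$ contains a visit. These intervals start in the periods $1,\dots,a_i$.

Let $z_{OU}$ and $z_{ML}$ be the minimum transportation costs under the two policies. Let $\rho(\varepsilon,H)$ be the supremum of $z_{OU}/z_{ML}$ over the instances with $z_{ML}>0$. Holding costs are added in §4.3.

Visiting all active customers in every period is feasible for OU, and a shortest tour through them costs at most $z_{ML}$. Therefore, for $H\ge2$,
$$1\le\rho(\varepsilon,H)\le H.\tag{3}$$

## 3. From ML to OU—A Conversion Procedure

Fix an instance with an active customer, and let $a_{\min}$ be the smallest $a_i$ among the active customers. In this section we ignore all other customers.

**Theorem 1.** *Under the assumptions of §2, let $q\ge2$ be a power of two. Every feasible ML solution with transportation cost $Z$ can be converted into a feasible OU solution with transportation cost at most*
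$$\Big(\log_q\frac H{a_{\min}}+\frac{204\,q}{\varepsilon}\Big)Z.$$

The procedure is outlined in Algorithm 1. Its terms are defined, and the theorem is proved, in the following subsections. The number of operations is polynomial in $n$ and $H$.

**Algorithm 1** (Conversion)

1. Give each customer a cycle, set aside the large customers, and group the others into classes.
2. Serve the large customers and the heavy classes periodically.
3. Serve each customer of a light slow class once.
4. Serve the light fast classes by a priority rule, using copies of the ML routes.
5. In each period, join the routes from Steps 2–4 into one route.

### 3.1. Cycles, Classes, and Batches

Let $\delta=\varepsilon/16$, and let $P$ be the power of two with $2P\le H<4P$. Customer $i$ is *fast* if $g_i<P$ and *slow* otherwise. Its *cycle* $k_i$ is a power of two, defined as follows.

- If $i$ is fast, then $k_i\le g_i<2k_i$. In this case $k_i\ge2$, and $4k_i$ divides $2P$.
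- If $i$ is slow, then $k_i$ is the smallest of $P,P/q,P/q^2,\dots$ that is at least $\min\{a_i,P\}$.

A fast customer has $a_i>P$. Thus, in both cases,
$$k_i\le g_i\quad\text{and}\quad k_i\le qa_i.\tag{4}$$

The *size* of $i$ is $s_i=r_ik_i$. A customer is *large* if $s_i>\delta$. The remaining customers are divided into *classes*: two customers are in the same class if they have the same cycle and are both fast or both slow. A class is *heavy* if its cycle is $P$ or its total demand per period exceeds $\delta$, and *light* otherwise. There are at most $1/\delta+1$ heavy classes.

Let $K_t$ be the cost of the route in period $t$ of the given ML solution, and let $x_{it}$ denote the quantities of that solution. Define
$$w_i(E)=\sum_{t\in E}K_tx_{it},\qquad w_i=w_i(\mathcal T),\qquad w(G)=\sum_{i\in G}w_i.$$
The vehicle capacity implies
$$\sum_iw_i\le Z.\tag{5}$$

A *batch* is a subset of the customers on one ML route. Its *price* is the cost of that route. By the triangle inequality, any collection of batches can be served by one route that costs at most the sum of their prices.

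We form batches by two operations.

*Assignment.* Suppose that $i$ receives at least $s_i/\gamma$ units during an interval $E$. Assign $i$ to a cheapest route $t(i)\in E$ that delivers a positive quantity to it. Then
$$s_iK_{t(i)}\le\gamma\,w_i(E).\tag{6}$$
By (2) and (4), we may take $\gamma=q$ for $E=\mathcal T$. If $i$ is fast and $|E|=4k_i$, we may take $\gamma=1/2$.

*Cutting.* Take a list of customers assigned to one route, none of them large, with total size $\sigma$. Scan the list and start a new batch whenever the size of the current one would exceed $\delta$. Two successive batches have total size above $\delta$, so there are at most $1+2\sigma/\delta$ batches.

Applying both operations to a class $G$ partitions it into batches of size at most $\delta$ and total price at most
$$\sum_{t\in E}K_t+\frac{2\gamma}{\delta}\sum_{i\in G}w_i(E).\tag{7}$$

### 3.2. Large Customers and Heavy Classes

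Let $G_1$ consist of the large customers and the members of heavy classes, and let $R_1=\sum_{i\in G_1}r_i$.

**Lemma 1.** *The set $G_1$ has an OU schedule without stockout whose load per period is at most $R_1+\delta$ and whose cost is at most $8(1/\delta+1)Z+8q\,w(G_1)/\delta$.*

**Proof.** We partition $G_1$ into batches. Each batch receives a cycle $k$, with $k\le g_i$ for all its members, and an offset $o\in[1,k]$. It is served in periods $o,o+k,o+2k,\dots$, and member $i$ is dropped after its first visit in a period $t\ge a_i$. This visit occurs by period $a_i+k-1\le H$. Every interval of $g_i$ periods in $\mathcal T$ therefore contains a visit to $i$.

*Large customers.* A large customer $i$ forms a batch alone. The cycle $k$ of this batch is the largest power of two with $r_ik\le\delta$, or 1 if $r_i>\delta$. Thus $k\le k_i$ and $r_ik>\delta/2$. Since $\delta<s_i\le qr_ia_i$, the number of visits is at most
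$$a_i/k+2\le(2+2q)\,r_ia_i/\delta.$$
The cheapest ML route delivering to $i$ costs at most $w_i/(r_ia_i)$. The visits to $i$ therefore cost at most $3q\,w_i/\delta$.

*Heavy fast classes.* Let $G$ be such a class, with cycle $k$. Divide $[1,2P]$ into $P/(2k)$ intervals of length $4k$. The bounds (7) for these intervals, with $\gamma=1/2$, sum to at most $Z+w(G)/\delta$. One interval thus yields batches of total price at most $(2k/P)(Z+w(G)/\delta)$. Give them cycle $k$. Each is served at most $4P/k$ times, for a total cost of at most $8Z+8w(G)/\delta$.

*Heavy slow classes.* Let $G$ be such a class, with cycle $k$. Use (7) with $E=\mathcal T$ and $\gamma=q$, and give the batches cycle $k$. If $k=P$, each is served at most four times. If $k<P$, all members have $a_i\le k$, so each batch is served at most twice. The cost is at most $4Z+8q\,w(G)/\delta$.

Adding these costs proves the cost bound for any offsets.

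*Offsets.* Define the nominal load of a batch of cycle $k$ as $k$ times its demand per period. This bounds its actual load, and it is at most $\delta$ when $k>1$. We place the batches in nondecreasing order of cycle, counting nominal loads as if every batch were repeated forever.

After the batches of cycle 1 have been placed, the nominal load of every period is at most $R_1$. When a later batch of cycle $k$ is considered, the current loads repeat every $k$ periods and have average at most $R_1$. We choose an offset at which the load is at most $R_1$. No load then ever exceeds $R_1+\delta$. □

### 3.3. Light Slow Classes

Let $G_2$ be the union of the light slow classes.

**Lemma 2.** *The set $G_2$ has an OU schedule without stockout whose load per period is at most $4\delta$ and whose cost is at most $Z\log_q(H/a_{\min})+2q\,w(G_2)/\delta$.*

**Proof.** Consider a light slow class $G$ with cycle $k$. Since $k\le P/2$, its members satisfy $a_i\le k$ and $2k\le g_i$. A period in $[k,2k-1]$ lies in every interval of $g_i$ periods in $\mathcal T$. One visit in such a period therefore suffices, and it delivers less than $2s_i$.

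By (7), $G$ can be partitioned into batches of total price at most $Z+2q\,w(G)/\delta$. Their total size is at most $k\delta$. Place each batch in the period of $[k,2k-1]$ that has received the least size so far. No period receives a size above $2\delta$, and hence none has a load above $4\delta$.

Different classes use disjoint intervals $[k,2k-1]$. Their cycles have the form $P/q^j\ge a_{\min}$ with $j\ge1$, so there are at most $\log_q(H/a_{\min})$ classes. □

### 3.4. Light Fast Classes

Let $G_3$ be the union of the light fast classes, and let $R_3=\sum_{i\in G_3}r_i$. There may be about $\log_2H$ such classes, so they have to share routes.

**Lemma 3.** *The set $G_3$ has an OU schedule without stockout whose load per period is at most $R_3+11\delta$ and whose cost is at most $16Z+16w(G_3)/\delta$.*

**Proof.** For a power of two $b$, a *block* of length $b$ is an interval $(jb,(j+1)b]\subseteq\mathcal T$ with $j$ an integer. Two blocks are either nested or disjoint. Put $b_i=k_i/2$. We will visit $i$ once in each block of length $b_i$. This prevents stockout, because every interval of $g_i\ge2b_i$ periods in $\mathcal T$ contains such a block.

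*Batches.* Create $8H$ copies of ML routes, numbered $u=1,\dots,8H$. Copy $u$ replicates the route of the period in $[1,2P]$ that is congruent to $u$ modulo $2P$. Its *date* is $\lceil u/8\rceil$. Each ML route has at most 16 copies.

Because $8b_i=4k_i$ divides $2P$, the copies dated in a block of length $b_i$ replicate an interval of $4k_i$ consecutive ML periods. For each $i\in G_3$ and each block of length $b_i$, assign $i$ to one of these copies as in (6), with $\gamma=1/2$. For each copy, sort the assigned customers by nondecreasing $b_i$ and cut the list into batches. The total price is at most
$$16Z+\frac2\delta\cdot\frac12\cdot16\,w(G_3).$$
It remains to serve each batch once, at a suitable time.

The *level* of a batch is the smallest $b_i$ among its members. Its *window* is the block of that length containing the date of its copy. For every member, the window lies inside the block for which that member was assigned. It thus suffices to serve each batch within its window. Batches whose windows share a period have no customer in common.

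*Priority rule.* Process the periods in order. In period $t$, scan the unserved batches whose windows contain $t$, by nondecreasing level. Serve them with their OU quantities, stopping at the first batch that would raise the load above $R_3+11\delta$.

Suppose that some batch is not served within its window. Choose one whose window $D=(d,d+b]$ ends first. We bound the quantity delivered during $D$ from below and from above.

*Lower bound.* Consider a batch scanned in a period $t\in D$, and a member $i$. Either $t$ lies in the first block of length $b_i$, or $i$ was visited in the preceding block, by the choice of $D$. The OU quantity of $i$ is therefore at most $2b_ir_i=s_i$, and the batch needs a load of at most $\delta$.

In every period of $D$, the scan stops at or before the missed batch. Consequently, all batches served during $D$ have level at most $b$, and they deliver more than
$$(R_3+10\delta)\,b.\tag{8}$$

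*Upper bound.* First consider a customer with $b_i\le b$. Either $d=0$ or this customer was visited in $(d-b_i,d]$. It therefore receives at most $r_i(b+b_i)$ during $D$. Each light class has demand at most $\delta$ per period, so these customers together receive at most
$$R_3b+\delta\,(b+b/2+b/4+\cdots)\le(R_3+2\delta)\,b.$$

Now consider the customers with $b_i>b$. A batch served during $D$ has level at most $b$, so its window lies in $D$. It comes from one of the $8b$ copies dated in $D$. Because the lists were sorted, each copy has at most one batch that contains both a customer with $b_i\le b$ and one with $b_i>b$. The latter customers therefore receive at most $8b\delta$ during $D$.

The total is at most $(R_3+10\delta)b$, which contradicts (8). □

### 3.5. Joining the Schedules

**Proof of Theorem 1.** The sets $G_1,G_2,G_3$ partition the active customers. The combined load in any period is at most
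$$(R_1+\delta)+4\delta+(R_3+11\delta)\le R+16\delta=1.$$
By Lemmas 1–3, (5), and $q\ge2$, the cost is at most $Z$ times
$$\log_q\frac H{a_{\min}}+24+\frac{8+8q}{\delta}\le\log_q\frac H{a_{\min}}+\frac{152+128q}{\varepsilon}\le\log_q\frac H{a_{\min}}+\frac{204\,q}{\varepsilon}.\qquad\square$$

## 4. Worst-Case Results

### 4.1. The Instances

Two locations suffice. A *near* customer, denoted by $*$, is located at the supplier and has $g_*=2$. All other customers are *far* and share a location at distance $1/2$ from the supplier. The transportation cost is then the number of *trips*, that is, of periods in which the far location is visited. If the far customers consume $\eta$ per period in total, we set $r_*=1-\varepsilon-\eta$.

**Lemma 4.** *If $\varepsilon+\eta<1/2$, then in any feasible OU solution each trip in $[1,H-1]$ delivers at most $\varepsilon+\eta$ to the far customers.*

**Proof.** Since $2r_*>1$, a visit to the near customer in a period $t\ge2$ must follow a visit in period $t-1$. There is a visit in period $H-1$ or $H$. Hence the near customer receives $r_*$ in every period of $[1,H-1]$. □

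**Theorem 2.** *Let $0<\varepsilon<1$, and let $A$ and $p$ be positive integers with $Ap(1-\varepsilon)\ge1$. For every $H\ge A2^p+1$, there is an instance with $p+1$ customers for which*
$$z_{ML}=1\quad\text{and}\quad z_{OU}\ge\frac{p}{\log_2(1+4\varepsilon p+4/A)}.$$

**Proof.** For the far customers $j=1,\dots,p$, set
$$\alpha_j=A2^{j-1},\qquad r_j=\frac1{2p\alpha_j},\qquad g_j=H-\alpha_j.$$
Then $\eta<1/(Ap)\le1-\varepsilon$, so $r_*>0$.

Under ML, make one trip, in period $t^*=\alpha_p+1$. Deliver $r_ja_j=r_j(\alpha_j+1)\le1/p$ to each far customer $j$. Deliver $r_*$ to the near customer in every period except $t^*$. Since $a_j\le t^*\le g_j$ for all $j$, the conditions (1) hold. At least one trip is necessary, so $z_{ML}=1$.

Now take a feasible OU solution with $m$ trips in $[1,H-1]$. Each delivers at most $\kappa=2(\varepsilon+\eta)$ to the far customers. This follows from Lemma 4 if $\varepsilon+\eta<1/2$, and from the vehicle capacity otherwise.

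The interval $[\alpha_j,H-1]$ has $g_j$ periods, so it contains a visit to $j$. Let $\tau_j$ be the first trip in this interval. By the OU rule,
$$X_j(H-1)\ge r_j\tau_j=\frac{\tau_j}{2p\alpha_j}.$$
For each of the $m$ trips $t$, let $n_t$ be the number of indices $j$ with $\tau_j=t$. Taken in decreasing order of $j$, the ratios $t/\alpha_j$ for these indices are at least $1,2,\dots,2^{n_t-1}$. Since $\sum_tn_t=p$, convexity gives
$$m\kappa\ge\sum_{j=1}^pX_j(H-1)\ge\frac1{2p}\sum_t(2^{n_t}-1)\ge\frac m{2p}\,(2^{p/m}-1).$$
Thus $2^{p/m}\le1+2p\kappa\le1+4\varepsilon p+4/A$. □

Unequal demands are not needed for the growth with $H$. If $\varepsilon$ is rational, split each customer into customers with one common demand, keeping its location and its value of $g_i$. The same proof, with $\kappa=1$, gives $z_{ML}=1$ and $z_{OU}\ge p/\log_2(1+2p)$.

The loss caused by scarce capacity also persists when the horizon grows and all other data stay fixed.

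**Example 1.** Let $\varepsilon<1/2$, and choose an integer $g$ with $\varepsilon+1/g<1/2$. Take one far customer with demand $\eta=1/g$ and storage capacity 1, and let $H=Ng$.

Under ML, send it a full vehicle in periods $g,2g,\dots,Ng$. In all other periods, deliver as much as possible to the near customer. Each trip raises the shortfall $r_*t-X_*(t)$ from 0 to its permitted maximum $r_*$. The shortfall returns to 0 before the next trip, because $(g-1)(\varepsilon+\eta)\ge r_*$. Thus $z_{ML}\le N$.

By (1), the far customer needs at least $N-1$ units by period $H-1$. Lemma 4 gives
$$\frac{z_{OU}}{z_{ML}}\ge\frac{1-1/N}{\varepsilon+1/g}.$$
This bound approaches $1/\varepsilon$ as $g$ and $N$ grow. At the benchmark capacity $C=3R/2$, it approaches 3.

### 4.2. The Tight Ratios

**Theorem 3.** *The following statements hold for the instances of §2. The constants implied by $\Theta$ are absolute.*

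(a) *For $0<\varepsilon\le1/2$ and $H\ge2$,*
$$\rho(\varepsilon,H)=\Theta\Big(\min\{H,1/\varepsilon\}+\frac{\ln H}{\ln(2+\varepsilon\ln H)}\Big).$$

(b) *For each fixed $\varepsilon\in(0,1)$, we have $\rho(\varepsilon,H)=(1+o(1))\ln H/\ln\ln H$ as $H\to\infty$.*

(c) *For $0<\varepsilon\le1/2$ and $H\ge2$, the worst-case ratio over the instances with $g_i\le H/2+1$ for all $i$ is $\Theta(\min\{H,1/\varepsilon\})$.*

**Proof.** In (a) and (c) we may assume $H\ge5$, by (3).

We begin with (c). Here $a_{\min}\ge H/2$. Theorem 1 with $q=2$, together with (3), bounds the ratio by $\min\{H,409/\varepsilon\}$. For the lower bound, use Theorem 2 with $p=1$ and $A=\lfloor(H-1)/2\rfloor\ge2$. The far customer has $g_1=\lfloor H/2\rfloor+1$, and the ratio is at least
$$\frac{\ln2}{4\varepsilon+4/A}=\Omega(\min\{H,1/\varepsilon\}).$$

This also gives the first term of the lower bound in (a). For the second term, use Theorem 2 with $A=2$ and $p=\lfloor\log_2(H-1)\rfloor-1$. The ratio is at least
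$$\frac p{\log_2(3+4\varepsilon p)}=\Omega\Big(\frac{\ln H}{\ln(2+\varepsilon\ln H)}\Big).$$

The upper bound in (a) follows from (3) if $H\le1/\varepsilon$. Otherwise, put $y=\varepsilon\ln H$ and apply Theorem 1 with the smallest power of two $q\ge2+\sqrt y$. Then
$$\log_qH\le\frac{2\ln H}{\ln(2+y)}\quad\text{and}\quad\frac q\varepsilon\le\frac{4+2\sqrt y}\varepsilon.$$
If $y\le1$, the last quantity is $O(1/\varepsilon)$. If $y>1$, then $\sqrt y/\varepsilon=\ln H/\sqrt y=O(\ln H/\ln(2+y))$. This proves (a).

For the lower bound in (b), use Theorem 2 with $A=\lceil1/(1-\varepsilon)\rceil$ and $p=\lfloor\log_2((H-1)/A)\rfloor$. It gives
$$\rho(\varepsilon,H)\ge(1-o(1))\frac p{\log_2p}=(1-o(1))\frac{\ln H}{\ln\ln H}.$$
For the upper bound, apply Theorem 1 with the smallest power of two $q\ge\ln H/(\ln\ln H)^2$. Then $\log_qH=(1+o(1))\ln H/\ln\ln H$, whereas $q/\varepsilon=o(\ln H/\ln\ln H)$. □

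### 4.3. Holding Costs and Time-Varying Demands

Suppose that the objective also includes unit holding costs $h_0>0$ at the supplier and $0\le h_i\le\theta h_0$ at the customers, where $\theta\ge1$. The 160 benchmark instances have $\theta=5/3$.

Let $W=\sum_iU_i$, and let $B_t$ be the supplier's inventory. Every feasible solution satisfies $B_t+\sum_iI_{it}=2W-R$ and $I_{it}\le U_i-r_i$, so $B_t\ge W$. The holding cost of each period therefore lies between $h_0W$ and $(1+\theta)h_0W$. It follows that the ratio of the optimal total costs is at most $\max\{z_{OU}/z_{ML},1+\theta\}$. The lower bounds carry over by letting the holding costs tend to 0. Theorem 3 thus holds for the total cost as well, for every fixed $\theta$, with constants that depend on $\theta$.

The assumption of constant demands cannot simply be dropped.

**Example 2.** Let $H=2p+1$ and $v=1-\varepsilon$. Take $p$ far customers, no near customer, and ample supply. Each customer starts full and has storage capacity $v+v/p$. Customer $j$ consumes $v/p$ in period $2j-1$, $v$ in period $2j$, $v/p$ in period $H$, and nothing otherwise. The total demand of a period never exceeds $1-\varepsilon$.

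Under ML, one trip in period $H$ suffices. Under OU, the last visit to $j$ occurs in period $2j$ or later. If it occurs later, $j$ receives at least $v$ in total. With $m$ trips, at most $m$ customers $j$ have their last visit in period $2j$, so $(p-m)v\le m$. The ratio is therefore at least $pv/(1+v)$, which is linear in $H$.

## 5. Conclusions

For metric instances with the structure of the standard benchmark and $0<\varepsilon\le1/2$, we have determined, up to a constant factor, how far an optimal OU solution can be improved by moving to ML. For fixed spare capacity and a growing horizon, we have also determined the leading constant. At the benchmark capacity, the ratio is bounded by a constant if no starting inventory covers more than half the horizon. Without this restriction, its worst case grows like $\ln H/\ln\ln H$.

The constant in Theorem 1 has not been optimized, and our instances use more storage than those tested by Archetti et al. (2012). For their values $g_i\le3$, every customer must be visited in any three consecutive periods, while visiting everyone in periods $1,\dots,H-1$ is feasible for OU. This bounds the transportation ratio by 2 for $H=3$ and by $5/2$ for $H=6$. We leave open whether the bound $1/\varepsilon$ of Example 1 is asymptotically exact as $\varepsilon\to0$, when storage is short relative to the horizon.
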